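# Iterated Mondrian Conformal Prediction: Kandinsky Coverage from Repeated Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Mondrian conformal prediction calibrates a score by ranking it inside the blocks of a partition. Kandinsky conformal prediction allows overlapping and fractional groups, but replaces ranking with a separate quantile regression for each coverage level. We ask whether ranking was enough. Rank a point inside each of its groups, average these ranks, and repeat with the average as the new score. We prove that, for every distribution with finitely many membership patterns and every initial score, this non-convex iteration converges to a rank that is exactly uniform in every group. The coverage error, at all levels simultaneously, falls below $\eta$ within $O(1/\eta)$ rounds. For arbitrary fractional groups it does so within $I/(2\eta^2)$ rounds, where $I$ is the mutual information between the score and the memberships. Both exponents are sharp. We also prove convergence when class-conditional and covariate-conditional calibration are alternated. At test time, the iteration gives nested, rank-based prediction sets with finite-sample coverage on all groups.

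## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns a score $S(x,y)$ and $n$ calibration examples into a set that contains a new label with probability $1-\alpha$. This probability is an average, and coverage can be much lower in particular subpopulations.

For disjoint subpopulations, Mondrian conformal prediction (Vovk et al., 2003) solves the problem by replacing the score with its rank inside the point's own group. One rank serves every $\alpha$, so the sets are nested. Increasing transformations of the score do not affect them.

Bairaktari, Wu and Wu (2025) introduced Kandinsky conformal prediction for groups that overlap, have fractional membership, and depend on both covariates and labels. Their method fits a threshold by quantile regression. Once groups overlap, the fit depends on the scale of the score, and thresholds for different levels can cross.

We ask: *can Kandinsky coverage be reached by applying Mondrian calibration repeatedly?*

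A rank that is uniform in every group is easy to produce by running Mondrian calibration on all intersections of the groups. But $k$ binary attributes have $2^k$ intersections. When $n\ll 2^k$, the test point is typically alone in its intersection and its rank is pure noise. We therefore allow ranking only within the given groups.

There are reasons to expect failure. Ranking within one group disturbs the groups that meet it. The set of valid ranks is not convex, so the usual theory of alternating projections does not apply. With a continuum of groups, repeated ranking can cycle forever (Section 5). Nevertheless, the answer is yes.

Our contributions are the following.

1. We prove global convergence to exact coverage at all levels whenever there are finitely many membership patterns (Theorem 3.1). The key step shows that a rank with error $\epsilon$ must move by order $\epsilon^{3/2}$ in $L^2$ during the next round. This also settles the alternation of class-conditional and covariate-conditional calibration (Theorem 3.4).
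2. We bound the number of rounds with no explicit dependence on the number of groups (Theorem 3.2). Near a calibrated score we prove geometric convergence, with polynomial constants (Theorem 3.3).
3. We obtain finite-sample guarantees under exchangeability alone (Section 4), and show that the exponents in the global bounds cannot be improved (Section 5).

### 1.1 Related Work

Barber et al. (2021) obtain one-sided coverage on overlapping groups by taking the most conservative group-wise set, and Yang and Jin (2026) use a similar aggregation for multiple sources. Two-sided guarantees have mainly come from quantile regression (Jung et al., 2023; Gibbs et al., 2025; Bairaktari et al., 2025; Duchi, 2025). Aldirawi and Guo (2026) treat overlapping groups in risk control. Vector quantile regression (Carlier et al., 2016) handles all levels together by solving a constrained transport problem.

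The closest conformal algorithm is BatchMVP (Jung et al., 2023), which repeatedly patches a threshold at one level and assumes a Lipschitz score distribution. In fair regression, Hu et al. (2024) apply quantile maps one attribute at a time. Olshen and Rajaratnam (2010) study alternating standardization of row and column means and variances. We know of no global convergence theorem for repeated ranking over overlapping groups.

Several of our tools are borrowed. The entropy argument for Theorem 3.2 adapts the one for projection pursuit and Gaussianization (Huber, 1985; Chen and Gopinath, 2000; Pitié et al., 2007). Related arguments appear for Sinkhorn scaling (Altschuler et al., 2017) and the sliced-Wasserstein flow (Cozzi and Santambrogio, 2025). Our iteration is a form of averaged non-convex projection, whose local theory is studied by Lewis et al. (2009). Deducing convergence from a gradient inequality is Łojasiewicz's method (see Attouch et al., 2013). Our main contribution is the global inequality itself, Lemma A.3. Its proof uses a pigeonhole over scales, in the spirit of work on products of projections (Meshulam, 1996). The shrinking complex strips in the proof of Theorem 3.3 are a standard device from KAM theory.

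## 2 Preliminaries

Fix a score $S:\mathcal X\times\mathcal Y\to\mathbb R$ and a membership vector $\Phi:\mathcal X\times\mathcal Y\to[0,1]^d$ with $\sum_g\Phi_g\le1$. Any bounded basis can be put in this form by adding the constant function, shifting and scaling. We call a value of $\Phi$ a *pattern*.

Write $\Phi$ for $\Phi(X,Y)$ and let $\pi_g=\mathbb E\Phi_g$. We discard groups with $\pi_g=0$ and set $p=\min_g\pi_g$. Let $\mathbb P_g$ be the law reweighted by $\Phi_g/\pi_g$.

A *rank* is a possibly randomized function $U(x,y)\in[0,1]$. It defines nested sets $\mathcal C_\alpha(x)=\{y:U(x,y)\le1-\alpha\}$. Let $F_g(u)=\mathbb P_g[U\le u]$. We call $U$ *exact* if $F_g(u)=u$ for all $g$ and all $u\in[0,1]$.

The *marginal rank* is $R=(1-\xi)F_S(S-)+\xi F_S(S)$, where $F_S$ is the distribution function of the score and $\xi$ is an independent uniform variable. It is uniform on $[0,1]$.

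**Definition 2.1 (Error curve).** Let $\Psi=(\Phi_g/\sqrt{\pi_g})_{g\le d}$. The error curve and the error of a rank $U$ are
$$e(u)=\mathbb E\big[\Psi\,(\mathbf 1\{U\le u\}-u)\big]=\big(\sqrt{\pi_g}\,(F_g(u)-u)\big)_{g\le d},\qquad \operatorname{Err}(U)=\sup_{u\in[0,1]}\|e(u)\|.$$

Here $\|\cdot\|$ is the Euclidean norm, or the operator norm for matrices. The error controls the weighted coverage deviation of Bairaktari et al. (2025) at every level. For $w=\beta^\top\Phi$ and $\|\beta\|_\pi^2=\sum_g\pi_g\beta_g^2$, Cauchy–Schwarz gives
$$|\operatorname{wCD}(\mathcal C_\alpha,\alpha,w)|:=\big|\mathbb E\big[w\,(\mathbf 1\{Y\in\mathcal C_\alpha(X)\}-(1-\alpha))\big]\big|\le\|\beta\|_\pi\operatorname{Err}(U).\tag{1}$$

Since $\sum_g\Phi_g\le1$, we have $\langle\Psi,z\rangle^2\le\sum_g\Phi_gz_g^2/\pi_g$. Consequently
$$\|\Psi\|\le L:=p^{-1/2},\qquad \Sigma:=\mathbb E[\Psi\Psi^\top]\preceq\mathrm{Id}.\tag{2}$$

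We use a standard form of the rearrangement inequality.

**Lemma 2.2.** Let $V$ be bounded with continuous distribution function $F$. Let $Q=F(V)$, and let $Q'$ be any uniform variable on the same space. Then
$$\mathbb E(Q'-V)^2-\mathbb E(Q-V)^2=2\,\mathbb E[V(Q-Q')]\ge0.$$
If $F$ is $\Lambda$-Lipschitz, this quantity is at least $\mathbb E(Q-Q')^2/\Lambda$.

*Proof.* The function $\Gamma(r)=\int_0^rF^{-1}$ is convex, and is $1/\Lambda$-strongly convex in the Lipschitz case. Almost surely $V$ is a subgradient at $Q$. Take expectations in the subgradient inequality and use $\mathbb E\Gamma(Q')=\mathbb E\Gamma(Q)$. ∎

## 3 Iterated Mondrian Conformal Prediction

We describe the iteration for an arbitrary law, and apply it to an empirical law in Section 4. Proofs are in Appendix A.

> **Algorithm 1: Iterated Mondrian calibration**
>
> **Input:** the law of $(\Phi,U_0)$, where $U_0$ is uniform. By default $U_0=R$.
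>
> For $t=0,1,2,\dots$:
>
> 1. Compute $F_{g,t}(u)=\mathbb P_g[U_t\le u]$ for every group $g$.
> 2. Set $U_{t+1}=U_t+\sum_g\Phi_g\,\big(F_{g,t}(U_t)-U_t\big)$.
>
> **Return:** the composed maps $T_t$, which satisfy $U_t=T_t(\Phi,U_0)$.

The variable $F_{g,t}(U_t)$ is the Mondrian rank in group $g$. If the memberships sum to one, $U_{t+1}$ is the membership-weighted average of these ranks. Each $T_t(\phi,\cdot)$ is nondecreasing, so points with the same pattern never change order.

Let $\tau(\eta)=\min\{t:\operatorname{Err}(U_t)\le\eta\}$. Our main result needs no assumption on the distribution of the score.

**Theorem 3.1 (Global convergence).** Suppose $\Phi$ takes values in a finite set $\mathcal A$. There is $\kappa\in(0,1)$, depending only on $\mathcal A$ and a lower bound on $p$, such that:

(a) $U_t$ converges almost surely and in $L^2$ to an exact rank $U_\infty$.

(b) $\tau(\eta)\le5/(\kappa\eta)$ for every $\eta\in(0,1]$.

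(c) For every $t\ge0$,
$$\|U_t-U_\infty\|_{L^2}\le\min\Big\{4\sqrt{\operatorname{Err}(U_t)/\kappa},\ \frac6{\kappa\sqrt t}\Big\}.$$

At $t=0$, part (c) says that a nearly calibrated score stays nearly unchanged through infinitely many rounds.

To sketch the proof, note that one round moves a point by $\langle\Psi,e(U)\rangle$. The iteration could stall if group errors cancelled in this inner product. Now view $e(u)$ as a particle and $u$ as time. The particle starts and ends at the origin. It has constant drift $-\mathbb E\Psi$, and it is pushed in direction $\Psi$ by the points of rank $u$. In a stalled state, a push in direction $\psi$ occurs only while the particle lies on the hyperplane $\psi^\perp$. We show that finitely many such hyperplanes cannot turn the particle around at its farthest point from the origin.

Our constant $1/\kappa$ is at least exponential in $d$. The next bound has a worse exponent, but has no such constant and allows infinitely many patterns.

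**Theorem 3.2 (Dimension-free bound).** Suppose the mutual information $I$ between $U_0$ and $\Phi$ is finite. Then
$$\sum_{t\ge0}\operatorname{Err}(U_t)^2\le\frac I2,\qquad\text{and hence}\qquad\tau(\eta)\le\frac I{2\eta^2}.$$
If $\Phi$ takes values in a finite set $\mathcal A$, then $I\le\log|\mathcal A|$.

Convergence is much faster when the score is roughly calibrated on the groups and their pairwise intersections. Let $\lambda$ be the smallest nonzero eigenvalue of $\Sigma$, and put
$$\zeta=\max\Big\{\operatorname{Err}(R),\ \sup_u\big\|\mathbb E[\Psi\Psi^\top(\mathbf 1\{R\le u\}-u)]\big\|\Big\}.$$
For $\sigma\in(0,1]$, the *$\sigma$-smoothed rank* is the distance from $R+\sigma N$ to the nearest even integer, where $N$ is an independent standard Gaussian. It is uniform and lies within $\sigma|N|$ of $R$.

**Theorem 3.3 (Geometric convergence).** Let $U_0$ be the $\sigma$-smoothed rank, and suppose $\zeta\le10^{-4}p\lambda^3\sigma^2$. Then, for any number of patterns,
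$$\operatorname{Err}(U_t)\le2\zeta(1-\lambda/2)^t,$$
and $U_t$ converges uniformly to an exact rank with $|U_\infty-U_0|\le4\zeta/(\lambda\sqrt p)$.

### 3.1 Applications

**Overlapping groups.** Consider $k$ partitions of $\mathcal X\times\mathcal Y$, each with at most $m$ blocks, and let $\Phi_G=\mathbf 1_G/k$. A round computes $k$ Mondrian ranks and averages them. By Theorem 3.1, the limit satisfies $\mathbb P[Y\in\mathcal C_\alpha(X)\mid G]=1-\alpha$ for every block and every $\alpha$. By Theorem 3.2, within $k^2\log m/(2q\epsilon^2)$ rounds some iterate has coverage error at most $\epsilon$ on all blocks of probability at least $q$.

**Mondrian conformal prediction.** For $k=1$, the first round is ordinary Mondrian calibration and later rounds change nothing.

**Fractional membership and distribution shift.** If $\Phi_g=\mathbb P[Z=g\mid X,Y]$ for an unobserved attribute $Z$, then $F_g(1-\alpha)$ is the coverage given $Z=g$. By (1), an exact rank also has exact coverage under every test distribution whose density ratio lies in the span of $\Phi$.

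**Alternating class- and covariate-conditional calibration.** Given two partitions, such as labels and covariate groups, one can alternate instead of averaging. Starting from $U_0=R$, let $U_{t+1}$ be the Mondrian rank of $U_t$ in the first partition for even $t$, and in the second for odd $t$. Let $m_t$ be the largest value of $|\mathbb P[U_t\le u\mid G]-u|$ over all $u$ and all blocks $G$ of both partitions.

**Theorem 3.4.** Suppose every block has probability at least $q>0$. Then the alternating ranks converge almost surely to a rank that is uniform on every block of both partitions. For a constant $C(q)$ and all $t\ge1$,
$$m_t\le\min\Big\{\sqrt{\frac{\log(1/q)}{qt}},\ \frac{C(q)}t\Big\}.$$

## 4 Test-time Iterated Ranking

For finite-sample coverage, we run Algorithm 1 on the calibration data together with a candidate test point, as in full conformal prediction. Proofs are in Appendix B.

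> **Algorithm 2: Test-time iterated ranking**
>
> **Input:** $\{(X_i,Y_i)\}_{i\le n}$, $X_{n+1}$, and a tolerance $\eta\ge0$.
>
> Draw $\xi$ uniformly from $[0,1]$. For each candidate label $y$:
>
> 1. Let $(\phi_i,s_i)_{i\le n+1}$ be the patterns and scores, using $y$ as the last label. Put
> $$r(s,\xi)=\frac{\#\{i:s_i<s\}+\xi\,\#\{i:s_i=s\}}{n+1}.$$
> 2. Run Algorithm 1 on the law of $(\phi_J,r(s_J,\xi'))$, where $J\in[n+1]$ and $\xi'\in[0,1]$ are independent and uniform. Let $T=T_{\tau(\eta)}$ if $\eta>0$, and $T=\lim_tT_t$ if $\eta=0$.
> 3. Set $\widehat R(y)=r(s_{n+1},\xi)$ and $\widehat U(y)=T(\phi_{n+1},\widehat R(y))$.
>
> **Return:** $\mathcal C_\alpha(X_{n+1})=\{y:\widehat U(y)\le1-\alpha\}$ for all $\alpha$.

The *$\sigma$-smoothed version* smooths the rank in steps 2 and 3 before using it.

**Theorem 4.1.** Suppose the $n+1$ examples are exchangeable. For either version of Algorithm 2, every $\alpha\in(0,1)$ and every $w=\beta^\top\Phi$,
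$$\big|\mathbb E\big[w(X_{n+1},Y_{n+1})\big(\mathbf 1\{Y_{n+1}\in\mathcal C_\alpha(X_{n+1})\}-(1-\alpha)\big)\big]\big|\le\eta\,\|\beta\|_\pi.$$
For $\eta>0$, each candidate needs at most $\log(n+1)/(2\eta^2)$ rounds. For $\eta=0$, the limit exists almost surely for each candidate and coverage is exact. The sets are nested and invariant under strictly increasing transformations of $S$.

A rank made of pure noise would also have exact coverage. The next two results give settings in which infinitely many rounds provably do not produce noise.

**Corollary 4.2.** Suppose the examples are i.i.d., there are finitely many patterns, and $F_S$ is continuous. For the unsmoothed version with $\eta=0$,
$$\widehat U(Y_{n+1})-U_\infty(X_{n+1},Y_{n+1})\to0\quad\text{in }L^2\text{ as }n\to\infty.$$
Here $U_\infty$ is the population limit, which is a deterministic function of the pattern and the score.

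**Corollary 4.3.** Suppose the examples are i.i.d. and the groups are the blocks of $k$ independent fair binary attributes, with $\Phi_G=\mathbf 1_G/k$. Suppose the score is continuous and independent of the attributes. Run the $\sigma$-smoothed version with $\eta=0$. There is an absolute constant $C$ such that, if $n\ge Ck^8\sigma^{-4}\log(2k/\delta)$, then with probability at least $1-\delta$ over the calibration data,
$$|\widehat U(y)-\widehat R(y)|\le\sigma(|N|+1)\quad\text{for every test covariate and label.}$$

In this example, polynomially many samples preserve the ordinary conformal rank. Mondrian calibration on the intersections needs order $2^k$ samples to do so.

## 5 Lower Bounds and Examples

**Proposition 5.1.**

(a) For each $\epsilon\in(0,1/8]$ there is a law with two partitions, each into two blocks of probability $1/2$, with the following property. For all $t\le1/(4\epsilon)-1$, Algorithm 1 has $\operatorname{Err}(U_t)=\epsilon$, and every exact rank is at $L^2$-distance at least $\sqrt\epsilon/4$ from $U_t$.

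(b) For each $\eta\in(0,1/5]$ there is a law with two fractional groups, two patterns, $p=1/2$ and $I=\log2$, for which $\tau(\eta)>1/(200\eta^2)$.

The constructions are in Appendix C. In (a), neither $\mathcal A$ nor $p$ depends on $\epsilon$, so all exponents in Theorem 3.1 are sharp. Part (b) shows that the exponent in Theorem 3.2 is sharp and that $\kappa$ must depend on the geometry of the patterns.

**A cycle with infinitely many groups.** Let $(X,Y)$ be standard bivariate normal with correlation $\rho\in(0,1)$. Start with the score $Y-\rho X$ and alternately rank it given $Y$ and given $X$. For fixed $Y$ the score decreases in $X$, so its rank is an increasing function of $\rho Y-X$. For fixed $X$ this new score increases in $Y$, so its rank is again an increasing function of $Y-\rho X$. The ranks oscillate forever, so Theorem 3.4 does not extend to a continuum of blocks.

**What remains open.** We do not know the best dependence of $\kappa$ on $d$, or whether the ranks converge when three or more partitions are visited cyclically. We prove no training-conditional rate and no optimality of set size, and we report no experiments.

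## A Proofs and Remarks from Section 3

### A.1 Proofs

In the next three lemmas, $U'$ is the result of one round applied to $U$, and
$$\Delta=U'-U=\langle\Psi,e(U)\rangle.$$

**Lemma A.1 (Entropy).** Let $A$ be a random variable that determines $\Phi$, and put $D(U)=\mathbb E\,\mathrm{KL}(\mathrm{law}(U\mid A)\,\|\,\mathrm{Unif}[0,1])$. If $D(U)<\infty$, then
$$D(U')\le D(U)-2\sum_g\pi_g\sup_u|F_g(u)-u|^2.$$

*Proof.* Let $f(u\mid a)$ be the conditional density of $U$. Then $F_g$ has density $f_g(u)=\mathbb E[\Phi_gf(u\mid A)]/\pi_g$.

Given $A=a$, with pattern $\phi$, we have $U'=h_a(U)$. The map $h_a$ is nondecreasing and absolutely continuous from $[0,1]$ onto itself, with derivative
$$h_a'=\Big(1-\sum_g\phi_g\Big)+\sum_g\phi_gf_g.$$
Since $\mathbb E[\Phi_g\mathbf 1\{f_g(U)=0\}]=0$, we have $h_A'(U)>0$ almost surely. By change of variables, $U'$ has a conditional density, whose value at $U'$ is $f(U\mid A)/h_A'(U)$. Concavity of the logarithm now gives
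$$D(U)-D(U')=\mathbb E\log h_A'(U)\ge\sum_g\mathbb E[\Phi_g\log f_g(U)]=\sum_g\pi_g\int_0^1f_g\log f_g.$$
These expectations are well defined because $x\log x$ is bounded below. Apply Pinsker's inequality to each term. ∎

**Proof of Theorem 3.2.** Take $A=\Phi$. Since $U_0$ is uniform, $D(U_0)=I$. Each round lowers $D$ by at least $2\operatorname{Err}(U_t)^2$, and $D\ge0$. Summing proves the first claim, which implies $2\tau(\eta)\eta^2\le I$. Finally, $I$ is at most the entropy of $\Phi$. ∎

**Lemma A.2 (Energy).** Let $\mathcal E(U)=\sum_g\mathbb E[\Phi_g(F_g(U)-U)^2]$. If $U$ and $U'$ have continuous distributions, then
$$\mathcal E(U)\le\operatorname{Err}(U)^2,\qquad\mathcal E(U')\le\mathcal E(U)-\mathbb E\Delta^2.$$

*Proof.* The function $v_g(u)=F_g(u)-u$ is continuous, has bounded variation, and vanishes at $0$ and $1$. Hence $\int v_g^2\,dv_g=0$, and
$$\mathcal E(U)=\sum_g\pi_g\int v_g^2\,dF_g=\int_0^1\|e(u)\|^2du\le\operatorname{Err}(U)^2.$$
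Under $\mathbb P_g$, the variable $F_g(U)$ is uniform. Apply Lemma 2.2 under $\mathbb P_g$, with $V=U'$ and $Q'=F_g(U)$, to get
$$\mathcal E(U')\le\mathbb E\sum_g\Phi_g(v_g(U)-\Delta)^2.$$
Expand the square and use $\sum_g\Phi_gv_g(U)=\Delta$ and $\sum_g\Phi_g\le1$. ∎

For a finite set $\mathcal A$, choose $\chi\ge1$ such that, for all nonempty $B\subseteq\mathcal A$ and all $z\in\mathbb R^d$,
$$\operatorname{dist}(z,B^\perp)\le\chi\max_{\phi\in B}|\langle\phi,z\rangle|.\tag{3}$$
Such a constant exists because there are finitely many sets $B$, and both sides are seminorms with kernel $B^\perp$.

Inequality (3) also holds, with the same $\chi$, for sets of values of $\Psi$. To see this, let $\Pi=\operatorname{diag}(\pi)$, apply (3) to $\Pi^{-1/2}z$, and multiply by the contraction $\Pi^{1/2}$.

**Lemma A.3 (No stalling).** Suppose $\Phi$ takes values in $\mathcal A$ and $U$ has a continuous distribution. Then
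$$\mathbb E\Delta^2\ge\kappa\operatorname{Err}(U)^3,\qquad\kappa=\tfrac14(8\chi L)^{-4d}.$$

*Proof.* The curve $e$ is continuous, with $e(0)=e(1)=0$. Let $u_*$ maximize $\|e(u)\|$. Write $e_*=e(u_*)$ and $\epsilon=\|e_*\|$, and assume $\epsilon>0$.

*Step 1: choosing a scale.* Put $\theta=1/(8\chi L)$. For $j=0,\dots,d+1$, let $B_j$ consist of the values $\psi$ of $\Psi$ with
$$|\langle\psi,e_*\rangle|\le2L\theta^j\epsilon.$$
The spans of these sets form a decreasing chain of $d+2$ subspaces of $\mathbb R^d$. Hence $\operatorname{span}B_j=\operatorname{span}B_{j+1}$ for some $j\le d$.

Let $r=\theta^j\epsilon$, and let $z$ be the projection of $e_*$ onto $B_j^\perp=B_{j+1}^\perp$. Applying (3) to $B_{j+1}$ gives
$$\|e_*-z\|\le2\chi L\theta r=r/4.\tag{4}$$
If $B_{j+1}$ is empty, then $z=e_*$ and (4) is immediate.

A value $\psi$ with $\langle\psi,z\rangle\ne0$ lies outside $B_j$. By (2), it therefore satisfies
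$$|\langle\psi,x\rangle|\ge Lr\quad\text{whenever }\|x-e_*\|\le r.\tag{5}$$

*Step 2: the curve must turn around.* Since $r\le\epsilon$ and the curve begins and ends at $0$, there are nearest points $u_-<u_*<u_+$ at which $\delta_\pm=e(u_\pm)-e_*$ has norm $r$. Maximality of $\|e_*\|$ gives $\langle e_*,\delta_\pm\rangle\le-r^2/2$. With (4), this yields
$$\langle z,\delta_\pm\rangle\le-r^2/4.\tag{6}$$
The definition of $e$ gives
$$\delta_+=\mathbb E[\Psi\,\mathbf 1\{u_*<U\le u_+\}]-(u_+-u_*)\,\mathbb E\Psi,$$
$$\delta_-=-\mathbb E[\Psi\,\mathbf 1\{u_-<U\le u_*\}]+(u_*-u_-)\,\mathbb E\Psi.$$
In at least one of these two expressions, the last term, with its sign, has nonnegative inner product with $z$. Applying (6) to that expression gives
$$\mathbb E\big[|\langle\Psi,z\rangle|\,\mathbf 1\{u_-<U\le u_+\}\big]\ge r^2/4.$$

*Step 3: the points that turn it must move.* Since $|\langle\Psi,z\rangle|\le L\epsilon$, the event
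$$\{\langle\Psi,z\rangle\ne0,\ u_-<U\le u_+\}$$
has probability at least $r^2/(4L\epsilon)$. On this event $\|e(U)-e_*\|\le r$, so (5) gives $|\Delta|\ge Lr$. Therefore
$$\mathbb E\Delta^2\ge\frac{Lr^4}{4\epsilon}\ge\frac{\theta^{4d}\epsilon^3}4.\qquad∎$$

**Proof of Theorem 3.1.** We have $D(U_0)\le\log|\mathcal A|$, so by Lemma A.1 every $U_t$ has a density. Write $\mathcal E_t=\mathcal E(U_t)$ and $\ell_t=\|U_{t+1}-U_t\|_{L^2}$. Lemmas A.2 and A.3 give
$$\mathcal E_t-\mathcal E_{t+1}\ge\ell_t^2\ge\kappa\operatorname{Err}(U_t)^3\ge\kappa\,\mathcal E_t^{3/2}.\tag{7}$$
If some $\mathcal E_t$ vanishes, the iteration is stationary and exact from then on. Until that happens, convexity of $x^{-1/2}$ and (7) give $\mathcal E_{t+1}^{-1/2}\ge\mathcal E_t^{-1/2}+\kappa/2$. In all cases,
$$\mathcal E_t\le4/(\kappa t)^2.\tag{8}$$

For $\mathcal E_t>0$, concavity of $x^{1/4}$ and (7) give
$$\mathcal E_t^{1/4}-\mathcal E_{t+1}^{1/4}\ge\tfrac14\mathcal E_t^{-3/4}\ell_t^2\ge\tfrac14\sqrt\kappa\,\ell_t.$$
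Hence $\sum_{s\ge t}\ell_s\le4\kappa^{-1/2}\mathcal E_t^{1/4}$. This proves convergence in $L^2$ and almost surely. Together with (8) and $\mathcal E_t\le\operatorname{Err}(U_t)^2$, it proves (c).

By (7), $\operatorname{Err}(U_t)\to0$. The limit is therefore uniform under each $\mathbb P_g$, which proves (a).

Summing (7) over $t\le s<2t$ and using (8) gives
$$\min_{t\le s<2t}\operatorname{Err}(U_s)^3\le4/(\kappa t)^3.$$
Taking $t=\lceil2/(\kappa\eta)\rceil$ proves (b). ∎

**Proof of Theorem 3.3.** We work in the complexification of the range of $\Sigma$. This space contains $\Psi$ almost surely, and on it $\|\mathrm{Id}-\Sigma\|\le1-\lambda$. By (2) and Cauchy–Schwarz, every bounded complex function $c$ of the pattern satisfies
$$\|\mathbb E[\Psi c(\Phi)]\|\le\sup|c|,\qquad\|\mathbb E[\Psi\Psi^\top c(\Phi)]\|\le\sup|c|.\tag{9}$$
Let $H_{\phi,t}$ be the distribution function of $U_t$ given $\Phi=\phi$. The error curve of $U_t$ is $e_t(u)=\mathbb E[\Psi(H_{\Phi,t}(u)-u)]$. Put $K_t=\mathbb E[\Psi\Psi^\top H'_{\Phi,t}]$.

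*Initial bounds.* Extend $b_\phi(u)=\mathbb P[R\le u\mid\Phi=\phi]-u$ to an odd function of period $2$. By reflection, $H_{\phi,0}(u)-u$ is the convolution of $b_\phi$ with the $N(0,\sigma^2)$ density.

The convolution of a bounded scalar, vector or matrix function $b$ with this density is entire, and its norm at $z$ is at most $\exp((\operatorname{Im}z)^2/(2\sigma^2))\sup\|b\|$. Cauchy's estimate therefore gives, on $|\operatorname{Im}z|<\sigma$,
$$|H'_{\phi,0}|\le9/\sigma,\qquad\|e_0\|\le2\zeta,\qquad\|K_0-\Sigma\|\le8\zeta/\sigma\le\lambda/8.$$

*Induction.* Define
$$s_t=\sigma(1-\lambda/4)^t,\quad\gamma_t=s_t-s_{t+1},\quad\epsilon_t=2\zeta(1-\lambda/2)^t,\quad\rho_t=L\epsilon_t/\gamma_t,\quad M=10/\sigma.$$
Since $1-\lambda/2\le(1-\lambda/4)^2$, we have $\sum_t\rho_t\le32L\zeta/(\lambda^2\sigma)$. The assumption on $\zeta$ then gives
$$ML\sum_t\rho_t\le\lambda/24.\tag{10}$$
We claim that each $H_{\phi,t}$ extends analytically to $|\operatorname{Im}z|<s_t$, is real on $\mathbb R$, and that on this strip
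$$|H'_{\phi,t}-H'_{\phi,0}|\le2M\sum_{j<t}\rho_j,\qquad\|e_t\|\le\epsilon_t.$$
This holds at $t=0$. Assume it at $t$. By (9) and (10), $|H'_{\phi,t}|\le M$ and $\|K_t-\Sigma\|\le\lambda/4$. On the strip of half-width $s_t-\gamma_t/4$, Cauchy's estimate gives $L\|e_t'\|\le4\rho_t\le1/2$ and $|H''_{\phi,t}|\le4M/\gamma_t$.

Fix a pattern $\phi$, with normalized vector $\psi$, and let $|\operatorname{Im}z|<s_t-\gamma_t/2$. The map $v\mapsto z-\psi^\top e_t(v)$ is a contraction of the closed disc of radius $L\epsilon_t\le\gamma_t/8$ about $z$. Its fixed point $v(z)$ is analytic in $z$ and satisfies
$$|v(z)-z|\le L\epsilon_t,\qquad|v(z)-z+\psi^\top e_t(z)|\le4\rho_tL\epsilon_t.$$
On the real line, $v$ inverts the increasing update map $u\mapsto u+\psi^\top e_t(u)$, which fixes $0$ and $1$. Thus $H_{\phi,t}\circ v$ extends $H_{\phi,t+1}$. Taylor's formula gives
$$|H_{\phi,t+1}-H_{\phi,t}+H'_{\phi,t}\,\psi^\top e_t|\le6ML\rho_t\epsilon_t\le\lambda\epsilon_t/4.$$
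Multiply by $\Psi$, take expectations and use (9):
$$\|e_{t+1}\|\le\|\mathrm{Id}-K_t\|\,\epsilon_t+\lambda\epsilon_t/4\le\epsilon_{t+1}.$$
Also $|H_{\phi,t+1}-H_{\phi,t}|\le ML\epsilon_t$. Cauchy's estimate gives $|H'_{\phi,t+1}-H'_{\phi,t}|\le2M\rho_t$ on the strip of half-width $s_{t+1}$. This completes the induction.

It follows that $\operatorname{Err}(U_t)\le\epsilon_t$ and $\sum_t|U_{t+1}-U_t|\le L\sum_t\epsilon_t=4L\zeta/\lambda$. The convergence is uniform, and the limit is exact because the errors vanish. ∎

**Proof of Theorem 3.4.** Fix $t\ge1$ and write $(U,V,U')=(U_t,U_{t+1},U_{t+2})$. Call the blocks on which $U$ and $U'$ are uniform *rows*, and the others *columns*. Thus $V$ is the column rank of $U$, and $U'$ is the row rank of $V$.

For a continuous distribution function $F$ on $[0,1]$, the maximum of $|F(u)-u|$ is attained on the support. Hence $m_t=\|V-U\|_{L^\infty}$. On each row, $V$ is within $m_t$ of a uniform variable, so $m_{t+1}\le m_t$.

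Apply Lemma A.1 with $A$ the pair of blocks and $\Phi$ the indicator vector of the partition being ranked. Step $t$ lowers $D$ by at least $2qm_t^2$, and $D(U_0)\le2\log(1/q)$. Monotonicity of $m_t$ gives the first bound.

For the second, put $a_t=\mathbb E(V-U)^2$ and $\ell_t=\|U'-U\|_{L^2}$. The variable $V$ is marginally uniform, so its density on each row is at most $1/q$. Lemma 2.2 gives
$$a_t-a_{t+1}\ge q\ell_t^2.\tag{11}$$

We bound $\ell_t$ from below by applying Lemma A.3 at the midpoint $W=(U+V)/2$. On each column, $W$ is a strictly increasing function of $U$. It therefore has a continuous distribution and column rank $V$. Let $Q$ be its row rank.

Similarly, $W'=(U'+V)/2$ has row rank $U'$. Its quantile function on each row increases at rate at least $1/2$, so its distribution function there is $2$-Lipschitz. Lemma 2.2 gives
$$\mathbb E[W'(U'-Q)]\ge\tfrac14\mathbb E(U'-Q)^2,\qquad\mathbb E[W(Q-U')]\ge0.$$
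Adding these and using Cauchy–Schwarz gives $\|U'-Q\|_{L^2}\le4\|W'-W\|_{L^2}=2\ell_t$.

Now take $\Phi_G=\mathbf 1_G/2$ for the blocks of both partitions. One round of Algorithm 1 moves $W$ by $(Q+V)/2-W=(Q-U)/2$, which has $L^2$-norm at most $3\ell_t/2$. Also
$$\operatorname{Err}(W)\ge\sqrt{q/2}\,\|V-W\|_{L^\infty}=\sqrt{q/8}\,m_t.$$
There are at most $2/q$ blocks, so Lemma A.3 gives $c=c(q)>0$ with
$$\ell_t^2\ge c\,m_t^3\ge c\,a_t^{3/2}.\tag{12}$$

As in the proof of Theorem 3.1, (11) and (12) imply $a_t\le4/(qc(t-1))^2$ for $t\ge2$, and $\sum_t\ell_t<\infty$. By monotonicity,
$$t\,m_{2t}^3\le\sum_{s\ge t}m_s^3\le a_t/(qc),$$
so $m_t\le C(q)/t$. The even and odd subsequences converge almost surely. Their limits agree because $m_t\to0$, and the common limit is uniform on rows and on columns. ∎

### A.2 Comparison with Previous Results

Theorem 4.1 of Bairaktari et al. (2025) bounds the expected coverage deviation of test-time quantile regression by $O(d/n)$, at one level and under a continuity assumption. The randomized method of Gibbs et al. (2025) is exact at a given level. Our Theorem 4.1 attains any tolerance at all levels with a single rank, needs no continuity assumption, and uses only the order of the scores. It does not replace the training-conditional bounds of Bairaktari et al. (2025) and Duchi (2025).

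The round bound for BatchMVP is polynomial in a Lipschitz constant $\Lambda$ for the conditional distribution function of the score. For scores in $[0,1]$ and covariate groups, that assumption implies $I\le\log\Lambda$. Theorem 3.2 is thus logarithmic in $\Lambda$, and for finitely many patterns it needs no such constant. BatchMVP additionally conditions on the predicted threshold, which we do not.

## B Proofs and Remarks from Section 4

### B.1 Proofs

**Proof of Theorem 4.1.** Under the law in step 2, the initial rank is uniform and there are at most $n+1$ patterns. Theorem 3.2 gives the round bound, and Theorem 3.1 gives the limit.

Take $y=Y_{n+1}$ and condition on the multiset of the pairs $(\phi_i,s_i)$. This fixes $T$. By exchangeability, the pattern and initial rank of the test point have exactly the law used in step 2. By (1), the conditional deviation is at most $\eta(\sum_g\widehat\pi_g\beta_g^2)^{1/2}$, where $\widehat\pi_g$ is the average membership among the $n+1$ points. Take expectations, and use Jensen's inequality and $\mathbb E\widehat\pi_g=\pi_g$.

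Nesting and invariance follow from the definition of the algorithm. ∎

**Proof of Corollary 4.2.** Let $U_t^{(i)}$ be the population iterate at example $i$. Let $\widehat U_t(i,\xi)$ be the empirical iterate, computed with $y=Y_{n+1}$. Put
$$\omega_t=\max_i\sup_\xi|\widehat U_t(i,\xi)-U_t^{(i)}|.$$
By the Glivenko–Cantelli theorem, $\omega_0\to0$ almost surely.

Suppose $\omega_t\to0$. The function $\widehat F_{g,t}(u)$ lies between the values at $u\pm\omega_t$ of the $\Phi_g$-weighted empirical distribution function of the $U_t^{(i)}$. The latter converges uniformly to $F_{g,t}$, which is uniformly continuous. Hence $\widehat F_{g,t}\to F_{g,t}$ uniformly and $\omega_{t+1}\to0$.

With probability tending to one, every $\widehat\pi_g$ is at least $p/2$. On that event Theorem 3.1(c) applies to both laws with a common $\kappa$. By exchangeability, the mean squared difference at the test point equals the expected average over the $n+1$ points. Therefore
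$$\limsup_{n\to\infty}\|\widehat U(Y_{n+1})-U_\infty(X_{n+1},Y_{n+1})\|_{L^2}\le12/(\kappa\sqrt t)$$
for every $t$. Let $t\to\infty$. ∎

**Proof of Corollary 4.3.** Put $\nu=C'\sqrt{\log(2k/\delta)/n}$ for a large absolute constant $C'$. Let $B$ range over the intersections $G\cap G'$, including $G=G'$. Apply Hoeffding's inequality to the counts and, conditionally on the attributes, the Dvoretzky–Kiefer–Wolfowitz inequality to the scores. With probability at least $1-\delta$, for all $B$,
$$|\widehat{\mathbb P}[B]-\mathbb P[B]|\le\nu,\qquad\sup_s\big|\widehat{\mathbb P}[B,\,S\le s]-\widehat{\mathbb P}[B]\,\widehat{\mathbb P}[S\le s]\big|\le\nu.$$
Adding a candidate changes each left side by $O(1/n)$, so we may assume these bounds for every augmented sample. The function $u\mapsto\widehat{\mathbb E}[\mathbf 1_B(\mathbf 1\{R\le u\}-u)]$ linearly interpolates the differences in the second bound, so it too is at most $\nu$ in absolute value.

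For large $C$, every block has empirical mass at least $1/4$. Then $\widehat p\ge1/(4k)$, and the $2k$ coordinates of $\widehat\Psi$ are at most $2/\sqrt k$. Hence $\widehat\zeta\le8\nu$.

The entries of $\Sigma$ are $\mathbb P[G\cap G']/(k\sqrt{\mathbb P[G]\,\mathbb P[G']})$. Its nonzero eigenvalues are $1$, once, and $1/k$, with multiplicity $k$. The matrix $\widehat\Sigma$ has rank at most $k+1$, and $\|\widehat\Sigma-\Sigma\|=O(\nu)$. Weyl's inequality gives $\widehat\lambda\ge1/(2k)$.

The assumption on $n$ now implies $\widehat\zeta\le10^{-4}\widehat p\,\widehat\lambda^3\sigma^2$. By Theorem 3.3, the iteration moves every rank by at most $\sigma$. Smoothing adds at most $\sigma|N|$. ∎

### B.2 Computational Details

In the unsmoothed version, the maps $T_t$ are piecewise linear, but their number of pieces can grow rapidly. For $\eta>0$, the following variant avoids this. Divide $[0,1]$ into $n+1$ equal bins, and after each round redraw the rank uniformly within its bin.

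Redrawing preserves the uniform distribution, so by data processing it cannot increase $D$. The proof of Theorem 3.2 is unchanged, and so are the coverage and round bounds of Theorem 4.1 for $\eta>0$.

The state is now a matrix of bin probabilities with one row per example. A round costs $O(n^2d)$ arithmetic operations, and the output rank is drawn from the test point's row. The total cost is $O(n^2d\log(n+1)/\eta^2)$ per candidate label. The exact version, $\eta=0$, is defined as a limit, and we do not claim that it terminates.

## C Constructions for Section 5

**Proof of Proposition 5.1(a).** The partitions are given by two bits, and $\Phi_G=\mathbf 1_G/2$. Define the law by the following table.

| Bits | Probability | Conditional law of $U_0$ |
|---|---|---|
| $10$ | $\epsilon$ | uniform on $[0,\epsilon]$ |
| $00$, $11$ | $1/2-\epsilon$ each | uniform on $[\epsilon,1-\epsilon]$ |
| $01$ | $\epsilon$ | uniform on $[1-\epsilon,1]$ |

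Then $U_0$ is uniform, and $\sup_u|F_{G,0}(u)-u|\le\epsilon$ for all four blocks.

This bound persists. If it holds at time $t$, both Mondrian ranks are within $\epsilon$ of $U_t$. Their average is then within $\epsilon$ of each of them, and each is uniform on the blocks of its own partition. So the bound holds at time $t+1$. It follows that $\operatorname{Err}(U_t)\le\epsilon$ and that no point moves by more than $\epsilon$ per round.

For $(t+1)\epsilon\le1/4$, cell $10$ has ranks in $[0,1/4]$ and cell $01$ has ranks in $[3/4,1]$. Let $G_j$ be the event that bit $j$ equals one. At $u=1/2$,
$$F_{G_1,t}-F_{G_2,t}=F_{G_2^c,t}-F_{G_1^c,t}=2\epsilon.$$
Each $\pi_G$ equals $1/4$, so $\operatorname{Err}(U_t)\ge\epsilon$.

An exact rank has the same law on $G_1$ and $G_2$, and hence the same mean on cells $10$ and $01$. On one of these cells its mean differs from that of $U_t$ by at least $1/4$. That cell has probability $\epsilon$, which gives the distance bound. ∎

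**Proof of Proposition 5.1(b).** Put $\gamma=5\eta$. Let $U_0$ be uniform, and let $B=1$ if $U_0\le1/2$ and $B=-1$ otherwise. Set
$$\Phi=\big(\tfrac{1+\gamma B}2,\tfrac{1-\gamma B}2\big).$$
Let $H_t^\pm$ be the distribution functions of $U_t$ given $B=\pm1$. Write $H_t=(H_t^++H_t^-)/2$ and $K_t=(H_t^+-H_t^-)/2$. The two group distribution functions are $H_t\pm\gamma K_t$, so
$$\operatorname{Err}(U_t)\ge\gamma|K_t(1/2)|,\qquad U_{t+1}=H_t(U_t)+\gamma^2B\,K_t(U_t).$$
Since $H_t(U_t)$ is uniform and $|K_t|\le1/2$, we have $\sup_u|H_t(u)-u|\le\gamma^2/2$ for every $t$. Thus each round moves every point by at most $\gamma^2$.

For $t\le1/(8\gamma^2)$, the total movement is at most $1/8$. Hence $H_t^+(1/2)\ge3/4$ and $H_t^-(1/2)\le1/4$. This gives $\operatorname{Err}(U_t)\ge\gamma/4>\eta$ for all $t\le1/(200\eta^2)$. ∎
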